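# Coordinating Many Agents through Small Interfaces: The SCALA Algorithm and Its Optimal Round Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (MPC) of a large plant involves many agents, each of which shares only a few variables with the rest. Accelerated splitting methods coordinate them in about $\sqrt\kappa$ rounds, where $\kappa$ is the condition number. The known matching lower bounds, however, need interfaces whose dimension grows with $\kappa$. In this paper, we determine the optimal exponent for convex agents that share at most $p$ variables each. For every fixed $p\ge2$ and any convex coupling known to the coordinator, $\kappa^{1/2-1/p}$ rounds suffice, up to logarithmic factors in $\kappa$, the accuracy and the number of agents. No coordinator achieves a smaller exponent. Thus conditioning is almost irrelevant with two shared variables per agent, and has a polynomial cost with three. We also show that no bound entirely independent of the number of agents can improve on $\sqrt\kappa$. Used as an inner layer under smooth nonconvex constraints, the proposed algorithm, named SCALA, reaches an $\epsilon$-KKT point in $\tilde{\mathcal O}(\epsilon^{-7/2+1/p})$ rounds without a constraint qualification.

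## I. Introduction

In plantwide control, the subsystem models are often available only to local agents. A coordinator sends each agent a target for its shared variables, and the agent answers by solving its own problem. For nonconvex constraints, Sun and Sun [2] made this scheme convergent by placing the alternating direction method of multipliers (ADMM) inside an outer layer that drives slack variables to zero. The price is a large penalty, and hence a badly conditioned inner problem. The ELLADA algorithm of Tang and Daoutidis [1] counters this with Anderson acceleration. Its coordinator learns from earlier answers and, unlike that of [3], requests no Hessians.

*Scalability* is the question that this leaves open. The experiment in [1] has two agents, while the intended plants have very many. The total number of shared variables is then too large for the coordinator to explore. Each agent's interface, however, does not grow with the plant. It is natural to ask how much a coordinator can gain by learning in this regime.

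The purpose of this work is to answer that question. With at most $p$ shared variables per agent, the optimal exponent of the condition number is as follows (Theorems 1 and 2).

| $p$ | 1, 2 | 3 | 4 | any $p\ge2$ |
|---|---|---|---|---|
| exponent of $\kappa$ | $0$ | $1/6$ | $1/4$ | $1/2-1/p$ |

The upper bound is attained by an algorithm that we call **SCALA** (**s**urvey, **c**ut and **a**verage, with **L**agrangian **a**lternation). The lower bound allows the coordinator randomness and unlimited memory and computation. To our knowledge, neither bound was known.

Section II states the problem and reviews earlier work. Section III develops the algorithm, and Section IV gives the lower bounds. Linear and nonlinear MPC are treated in Section V, and Section VI concludes. The longer proofs are in the appendices.

## II. The Inner Problem and Existing Bounds

### A. Problem formulation

Following [1], consider

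$$\min\ \sum_{i=1}^n f_i(x_i)+g(\bar x)\quad\text{s.t.}\quad Ax+B\bar x=0,\quad x_i\in\mathcal X_i. \tag{1}$$

Here $A=\mathrm{diag}(A_1,\dots,A_n)$, each $A_i$ has at most $p$ rows and $\|A_i\|\le1$, and $B$ has full column rank. The function $g$ is closed, proper and convex, and includes any constraint on $\bar x$.

The inner layer of [1], [2] relaxes the coupling to $Ax+B\bar x+z=0$ and charges $\lambda^\top z+\frac\beta2\|z\|^2$. Put $v=\lambda/\beta-B\bar x$. Let $G(v)=g(\bar x)$ for such $v$, and $G=+\infty$ elsewhere. Up to a constant, the inner problem is

$$\min_v\ F(v)=\sum_{i=1}^nM_i(v_i)+G(v), \tag{2}$$

$$M_i(v_i)=\min_{x_i\in\mathcal X_i}\ f_i(x_i)+\tfrac\beta2\|A_ix_i-v_i\|^2. \tag{3}$$

Suppose that $\mathcal X_i$ is closed and convex and $f_i$ is $\alpha$-strongly convex. Then $M_i$ is $\beta$-smooth and $\frac{\alpha\beta}{\alpha+\beta}$-strongly convex, so its condition number is $1+\beta/\alpha$. Solving (3) yields both $M_i(v_i)$ and $\nabla M_i(v_i)=\beta(v_i-A_ix_i)$. Nonconvex agents are reduced to this case in Section V.

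**Assumption 1.** Each $M_i:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. The coordinator knows $\mu$, $L$, the closed proper convex function $G$, and a point $v^0\in\operatorname{dom}G$.

Smaller interfaces are padded with dummy coordinates.

**Definition 1.** In one *round*, the coordinator sends a point $v_i$ to each agent and receives $M_i(v_i)$ and $\nabla M_i(v_i)$. An *$\epsilon$-solution* is a point $v$ with $F(v)-F_*\le\epsilon(F(v^0)-F_*)$, where $F_*=\min F$.

Only rounds are counted, and all computations are exact. The constants $c$, $C$ and those in $\mathcal O(\cdot)$ depend only on $p$, except in Section V. We write $M=\sum_iM_i$ and $\ell=\log_2(2n\kappa)$.

### B. Existing bounds

Accelerated gradient methods [4] and well-tuned ADMM [5] take $\mathcal O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations for every $n$ and $p$. Lower bounds for distributed optimization [6], [7], including recent ones with affine coupling [8], hide a long chain of coordinates inside the agents. They do not apply when $p$ is fixed and a coordinator is present.

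Cutting-plane methods are insensitive to $\kappa$, but pay for the total dimension $np$. The work closest to ours is that of Dong et al. [9], who minimize a sum of low-dimensional convex functions with a nearly linear *total* number of oracle calls. Their calls are made in sequence, so the resulting bound on rounds is nearly linear in $n$. Scaling algorithms for $p=1$ [10] also have bounds polynomial in $n$. Repeated damped steps on a coarse model give fast algorithms for $\ell_q$ regression [11] and for sums of small submodular functions [12]. We use that idea as well.

### C. Two tools

We rely on the following published facts.

**(F1)** Under a log-concave probability density, every half-space containing the mean has probability at least $1/e$ (Grünbaum's inequality; see [13]). Consequently, the center-of-gravity method minimizes a convex function on a convex body in $\mathbb R^p$ to within a fraction $\omega$ of its range, using $\mathcal O(\log(2/\omega))$ evaluations.

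**(F2)** For a convex body $\Omega$ and $V>0$, let

$$\mathcal A_\Omega(\theta)=\ln\Big(V^{-1}\int_\Omega e^{\theta^\top z}dz\Big).$$

Its conjugate $E_\Omega=\mathcal A_\Omega^*$ is the entropic barrier [14]. It is smooth in the interior of $\Omega$ and $+\infty$ elsewhere. If $\theta=\nabla E_\Omega(z)$, then $z$ is the mean of the density on $\Omega$ proportional to $\exp(\theta^\top\cdot)$.

## III. Proposed Algorithm

In this section, Assumption 1 holds and $p\ge2$. We fix

$$\delta=1/60,\qquad \varepsilon=\delta/n,\qquad \eta=\kappa^{-1/p},\qquad Q=[-2,2]^p.$$

### A. Normalization and probes

The Fenchel dual of (2) is to minimize

$$F^\#(y)=\sum_iM_i^*(y_i)+G^*(-y),$$

and its optimal value is $-F_*$. This problem again has the form (2), with constants $(1/L,1/\mu)$ and the same $\kappa$. Its own dual is (2). The algorithm maintains $(v,y,\Gamma)$ such that

$$F(v)-F_*\le\Gamma,\qquad F^\#(y)+F_*\le\Gamma. \tag{4}$$

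A *half-step* improves the first bound to $3\Gamma/4$. The same procedure applied to the dual improves the second. We describe the primal version.

Let $\mathcal D_i(v_i,y_i)=M_i(v_i)+M_i^*(y_i)-v_i^\top y_i$ and $\varrho=\sqrt{\Gamma/\mu}$. Define

$$h_i(u_i)=\frac{\mathcal D_i(v_i+\varrho u_i,y_i)}\Gamma,\qquad h_0(u)=\frac{G(v+\varrho u)+G^*(-y)+y^\top(v+\varrho u)}\Gamma.$$

All these functions are nonnegative. For $i\ge1$, $h_i$ is $1$-strongly convex and $\kappa$-smooth, with minimum $0$. The sum $\Phi=h_0+\sum_{i\ge1}h_i$ equals $(F(v+\varrho u)+F^\#(y))/\Gamma$. By (4), its minimum $\Phi_*$ and minimizer $u^*$ satisfy

$$\Phi_*\le1,\qquad \Phi(0)\le\Phi_*+1\le2,\qquad \|u^*\|^2\le2. \tag{5}$$

A *probe* of agent $i$ at $u\in Q$ returns an affine function $\varphi\le h_i$ with $\varphi(u)\ge h_i(u)-\varepsilon$.

**Lemma 1 (Cost of a probe).** *In either half-step, all agents can be probed simultaneously in $\mathcal O(\ell)$ rounds. The functions $h_1,\dots,h_n$ and all probes are $C\kappa$-Lipschitz on $Q$.*

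See Appendix A for a proof.

### B. Survey

The coordinator first builds a coarse model of each agent. Approximating a convex set in $\mathbb R^p$ to accuracy $\eta$ takes about $\eta^{-(p-1)/2}$ half-spaces [15]. Since we will move only halfway towards the minimizer of the model, it is enough to approximate the sublevel sets on the faces of dyadic cubes. This saves one dimension.

**Lemma 2 (Survey).** *With $\mathcal O(\eta^{-(p-2)/2}\ell^3)$ probes of agent $i$, one can construct a convex polyhedral function $\underline h_i$ with $0\le\underline h_i\le h_i$ and the following property. For all $u\in Q$ and $r\in[\underline h_i(u),2]$, there is $u'$ such that*

$$\|u'-u/2\|\le\eta\|u\|,\qquad h_i(u')\le(1+\delta)\frac{r+h_i(0)}2+3\varepsilon. \tag{6}$$

The construction is given in Appendix B.

### C. Cutting and averaging

The displacement in (6) can cost $\kappa\eta^2$ in the objective, which is too much. We reduce it by generating many proposals, each agent accepting almost all of them, and then averaging.

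The coordinator keeps a polytope $\Omega_i^t$ and a weight $w_i^t$ for each agent, starting from

$$\Omega_i^1=\{(u_i,r_i)\in Q\times[0,2]:r_i\ge\underline h_i(u_i)\}.$$

Let $E_i^t$ be the barrier (F2) of $\Omega_i^t$, with $V=\operatorname{vol}(Q\times[0,2])$. It is nonnegative, and it increases when the polytope shrinks.

Every $\Omega_i^t$ will contain the part of the epigraph of $h_i$ that lies in $Q\times[0,2]$. By (5) and Lemma 1, it therefore contains a ball of radius $c\varepsilon/\kappa$ around $z_i^\circ=(u_i^*,h_i(u_i^*)+\varepsilon)$. Jensen's inequality on this ball gives

$$E_i^t(z_i^\circ)\le H:=C\ell. \tag{7}$$

Set $w_i^1=\delta/(nH)$. The $t$-th proposal $(u^t,r^t)$ minimizes

$$\Psi^t(u,r)=h_0(u)+\sum_ir_i+\frac\delta2\|u\|^2+\sum_iw_i^tE_i^t(u_i,r_i). \tag{8}$$

A minimizer exists, since $\Psi^t$ is closed, has a bounded domain and is finite at $z^\circ$. Agent $i$ is then probed at $u_i^t$. It *objects* if $\varphi(u_i^t)>r_i^t$, and in that case

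$$\Omega_i^{t+1}=\Omega_i^t\cap\{r_i\ge\varphi(u_i)\},\qquad w_i^{t+1}=\Big(1+\frac\delta{3H}\Big)w_i^t. \tag{9}$$

Otherwise its polytope and weight are unchanged. Blockwise cuts at the mean of an exponential density were used in [9], and the reweighting is in the spirit of Clarkson [16]. Together they bound the objections of *every* agent.

**Lemma 3 (Few objections).** *Let $R=2^J$. During the first $R$ proposals:*

1. $h_0(u^t)+\sum_ir_i^t\le\Phi_*+5\delta$ *for every $t$;*
2. *each agent objects $\mathcal O(\ell^2)$ times;*
3. $\sum_i\max_{t\le R}\|u_i^t\|^2\le4(J+1)^2/\delta$.

**Lemma 4 (Contraction).** *Let $R$ be the least power of two above $C\eta\sqrt\kappa\,\ell^3$, with $C$ sufficiently large, and let $\bar u=R^{-1}\sum_{t\le R}u^t$. Then $\Phi(\bar u/2)\le\Phi_*+3/4$.*

The proofs are given in Appendices C and D. The complete method is as follows.

> **Algorithm 1 (SCALA).**
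>
> 1. Set $v=\operatorname{prox}_{G/L}(v^0-\nabla M(v^0)/L)$, $\ y=\nabla M(v^0)+L(v-v^0)$ and $\Gamma=L^2\|v-v^0\|^2/(2\mu)$. If $\Gamma=0$, return $v$.
> 2. Repeat $\lceil\log_{4/3}(\kappa/\epsilon)\rceil$ times:
>    - Survey all agents, generate $R$ proposals by (8) and (9), and set $v^+=v+\varrho\bar u/2$.
>    - Apply the same procedure to the dual, from the same $(v,y,\Gamma)$, to obtain $y^+$.
>    - Replace $(v,y,\Gamma)$ by $(v^+,y^+,3\Gamma/4)$.
> 3. Return $v$.

Collecting the lemmas, we obtain the main upper bound.

**Theorem 1.** *Let Assumption 1 hold with $p\ge2$, and let $\epsilon\in(0,1]$. Algorithm 1 returns an $\epsilon$-solution within*

$$\mathcal O\big(\kappa^{1/2-1/p}\,\log^4(2n\kappa)\,\log(2\kappa/\epsilon)\big)$$

*rounds.*

*Proof.* After step 1 we have $-y\in\partial G(v)$. The map $v\mapsto Lv-\nabla M(v)$ is $L$-Lipschitz, so

$$F(v)+F^\#(y)=\sum_i\mathcal D_i(v_i,y_i)\le\frac{\|y-\nabla M(v)\|^2}{2\mu}\le\Gamma.$$

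Hence (4) holds. The proximal gradient step decreases $F$ by at least $\frac L2\|v-v^0\|^2$, so initially $\Gamma\le\kappa(F(v^0)-F_*)$. Lemma 4 preserves (4), which proves the accuracy.

Finally, $\eta^{-(p-2)/2}=\eta\sqrt\kappa=\kappa^{1/2-1/p}$. Each half-step therefore uses $\mathcal O(\kappa^{1/2-1/p}\ell^3)$ probes per agent, and Lemma 1 completes the count. ∎

## IV. Lower Bounds

An agent with a small interface can hide only a short table, which the coordinator may read while working on the other agents. We therefore spread each piece of information over many agents, so that reading a small part of every table reveals nothing. The construction combines pointer chasing [17] with coset coding [18].

### A. A lookup game

**Lemma 5 (Coset codes).** *For every $k$, there are at least $2^{0.4k}$ cosets $\mathcal C_\sigma$ of a linear subspace of $\mathbb F_2^k$ with two properties. Words in different cosets differ in more than $k/20$ positions. Any set of at most $k/20$ coordinates of a uniform word in one coset is uniformly distributed.*

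*Proof.* A Hamming ball of radius $k/20$ has size $N\le2^{0.3k}$. A maximal linear code with distance greater than $k/20$ has at least $2^k/N$ words. Its orthogonal complement has at most $N$ words and has the uniformity property. Choose cosets of this complement greedily. Each chosen coset excludes at most $N^2$ words, so at least $2^k/N^2$ cosets are obtained. ∎

The game has $D$ layers of *cells*, each holding one bit, and a finite set $\Sigma$ of *secrets*. A public rule assigns to each prefix $(\sigma_1,\dots,\sigma_{s-1})\in\Sigma^{s-1}$ a list $P_s$ of distinct cells in layer $s$, with $|\Sigma|\le2^{0.4|P_s|}$. A *transcript* consists of secrets $\sigma_1,\dots,\sigma_D$ and words $b_s\in\mathcal C_{\sigma_s}$ of length $|P_s|$.

The *true* transcript has independent uniform secrets and, given these, independent uniform words. Each true word $b_s$ is written into the cells of $P_s$. All other cells receive independent uniform bits. In each round, the player may read one cell through each agent.

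**Lemma 6 (One layer per round).** *Suppose that for every $s\ge2$, all $\sigma_1,\dots,\sigma_{s-2}$, and every fixed set $U$ of cells readable in $D$ rounds,*

$$\Pr_{\sigma_{s-1}}\big[\,|U\cap P_s|>|P_s|/20\,\big]\le\frac1{4D}. \tag{10}$$

*Then a player with fewer than $D$ rounds guesses $\sigma_D$ with probability at most $1/4+1/|\Sigma|$.*

The proof is in Appendix E.

To embed the game in (2), we assign a vector $V(\omega)$ to each transcript $\omega$. We let $G$ be the indicator of the convex hull of these vectors, and let $v^0$ be a fixed one of them. Neither $G$ nor $v^0$ depends on the cells.

The coordinator can write any feasible output as $v=\mathbb E\,V(\omega)$ for some distribution on transcripts, and guess the most likely value of $\sigma_D$. Under this distribution, let $\zeta_{s,j}$ be the probability that the first $s-1$ secrets are true but the $j$-th bit of $b_s$ is false. If the guess is wrong, then some secret is false with probability at least $1/2$. Applying Lemma 5 at the first false secret gives, for the true lists $P_s$,

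$$\sum_{s=1}^D\frac1{|P_s|}\sum_j\zeta_{s,j}\ge\frac1{40}. \tag{11}$$

It remains to design agents that make (11) expensive.

### B. Optimality of the exponent

**Theorem 2.** *For each $p\ge3$ there is $c>0$ with the following property. Whenever $D=\lfloor c\kappa^{1/2-1/p}\rfloor\ge1$, there are $n\le\kappa^3$, $G$ and $v^0$ such that every randomized coordinator using fewer than $D$ rounds fails, with probability greater than $1/2$, to return a $(1/\kappa)$-solution for some agents satisfying Assumption 1.*

At the same $n$ and accuracy, Theorem 1 uses $\mathcal O(\kappa^{1/2-1/p}\log^5\kappa)$ rounds, so the exponent is exact.

The agents constructed in Appendix F minimize $\frac12\|x_i\|^2$ over a convex cone. The bound still holds if the coordinator may add any convex function to their objectives. It thus covers ADMM with exact subproblem solutions under any penalty rule, metric or Anderson scheme.

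### C. Dependence on the number of agents

The dependence on $n$ in Theorem 1 is weak, but it cannot be removed.

**Theorem 3.** *The conclusion of Theorem 2 also holds with $p=1$, $D=\lfloor\sqrt\kappa/200\rfloor$ and $\log n=\mathcal O(\kappa\log\kappa)$.*

See Appendix G for a proof.

## V. Implementation on Distributed MPC

The bipartite reformulation in [1] puts the optimal control problem in the form (1). There, $p$ is the number of predicted values that one subsystem shares with its neighbors. In this section, constants may also depend on the problem data, and $\tilde{\mathcal O}$ hides powers of $\log(n/\epsilon)$.

### A. Linear MPC

Accelerated dual decomposition [19] reduces the squared error to $\epsilon$ in $\mathcal O(\epsilon^{-1/2})$ rounds. This can be improved for every fixed $p\ge2$.

**Corollary 1.** *Let each $\mathcal X_i$ be closed and convex and each $f_i$ be $\alpha$-strongly convex. Suppose that (1) has a solution $x^*$ with a Lagrange multiplier $y^*$. Then $\tilde{\mathcal O}(\epsilon^{-1/2+1/p})$ rounds give $\|x-x^*\|^2+\|Ax+B\bar x\|=\mathcal O(\epsilon)$.*

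*Proof.* Take $\lambda=0$ and $\beta=1/\epsilon$, and solve (2) to absolute accuracy $\epsilon$. Let $x$ be the agents' solution and $z=-Ax-B\bar x$. Since $F_*$ is at most the optimal value of (1), strong convexity of the Lagrangian in $x$ gives

$$\tfrac\alpha2\|x-x^*\|^2+\tfrac\beta2\|z\|^2\le\epsilon+\|y^*\|\|z\|\le\epsilon+\epsilon\|y^*\|^2+\tfrac\beta4\|z\|^2.\qquad∎$$

### B. Nonlinear MPC

Now let $\mathcal X_i=\{x_i:\phi_i(x_i)\le0,\ \psi_i(x_i)=0\}$. Write $c_i=(\phi_i,\psi_i)$, so that these constraints read $c_i(x_i)\in\mathcal K_i$ for a cone $\mathcal K_i$.

**Assumption 2.** The derivatives of $f_i$ and $c_i$ are $L_0$-Lipschitz. A feasible point of (1) is known, and its objective exceeds $\sum_i\inf f_i+\inf g$ by at most $\Delta$.

An *$\epsilon$-KKT point* consists of $(x,\bar x)$ and multipliers $(y,\nu)$ for which

$$\|\nabla f(x)+c'(x)^\top\nu+A^\top y\|,\quad \operatorname{dist}(0,\partial g(\bar x)+B^\top y),\quad \|Ax+B\bar x\|,\quad \operatorname{dist}(c(x),\mathcal K)$$

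are all at most $\epsilon$. In addition, the inequality multipliers must be nonnegative and must vanish on strictly satisfied inequalities.

**Theorem 4.** *Under Assumption 2, with $p\ge2$, an $\epsilon$-KKT point can be found in $\tilde{\mathcal O}(\epsilon^{-7/2+1/p})$ rounds. Every local subproblem is convex and uses only the agent's own model.*

The proof in Appendix H uses a standard proximal penalty layer; compare [20], [21]. With an accelerated gradient inner layer it would give the exponent $7/2$. The further gain of $1/p$ comes from Theorem 1.

For comparison, the general bound for the two-level ADMM is $\tilde{\mathcal O}(\epsilon^{-4})$ [2]. That result needs less smoothness and keeps the local constraints exact. Lemma 3 of [1] states a bound $\mathcal O(\epsilon^{-2(1+\varsigma)})$ for $\varsigma\in(0,1]$. However, its proof stops the outer loop when its estimate of the coupling residual is no better than $\epsilon^\varsigma$. It therefore does not establish an exponent below $4$ for a residual of $\epsilon$.

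## VI. Conclusions and Discussions

We have determined how much a coordinator can gain by learning convex agents with small interfaces. Up to logarithms, the gain over accelerated ADMM is a factor $\kappa^{1/p}$, for every $p\ge2$. The results have three limitations.

- Only rounds are counted. The coordinator solves large convex programs, and the gain is small when a long horizon makes $p$ large. We make no claim about running time.
- The lower bounds use a coupling polytope with exponentially many vertices. Whether Theorem 2 holds with polynomially many linear coupling equations remains open.
- Optimality is proved for the inner problem (2). We do not claim that the exponent in Theorem 4 is optimal.

## Appendix A: Proof of Lemma 1

Since $h_i(0)\le2$, the minimizer of $h_i$ has norm at most $2$. Hence $h_i$ and $\|\nabla h_i\|$ are at most $C\kappa$ on $[-3,3]^p$. A probe is at least $-\varepsilon$ at a point of $Q$ and at most $C\kappa$ on the unit ball around that point. Its slope is therefore $\mathcal O(\kappa)$.

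In either half-step, we need a lower approximation of $\mathcal D_i$ at a pair $(v',y')$, with one argument held fixed. In both cases $\mathcal D_i(v_i,y')\le C\kappa\Gamma$. The minimizer of $M_i-\langle y',\cdot\rangle$ thus lies within $C\sqrt{\kappa\Gamma/\mu}$ of $v_i$, and this function varies by $\mathcal O(\kappa^2\Gamma)$ on that ball. By (F1), an $\varepsilon\Gamma$-minimizer $\hat v$ is found in $\mathcal O(\ell)$ rounds.

In $\mathcal D_i$, replace $M_i^*$ by its minorant $\langle\cdot,\hat v\rangle-M_i(\hat v)$, and replace $M_i$ by its tangent at $v'$. The result is a minorant that is affine in the free argument. Its error at $(v',y')$ is at most $\varepsilon\Gamma$. ∎

## Appendix B: Proof of Lemma 2

We omit the index $i$.

**Construction.** Consider all combinations of the following objects.

- A radius $\tau\in\{2,1,\frac12,\dots,\tau_{\min}\}$, where $\tau_{\min}$ is the first value below $c\varepsilon/\kappa$.
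- One of the $2p$ facets $S$ of $[-\tau,\tau]^p$.
- A level $s=\varepsilon(1+\delta)^j$, $j\ge0$, up to the first level above $2$.
- A point $w$ in a $(\tau\sqrt\eta/2)$-net of the sphere of radius $(\sqrt p+1)\tau$ that lies in the affine hull of $S$ and has the same center as $S$.

The sphere has dimension $p-2$, so there are $\mathcal O(\eta^{-(p-2)/2}\ell^2)$ combinations.

For each combination, start from $S'=S$ and repeatedly probe the centroid $\bar z$ of $S'$.

- If $\varphi(\bar z)>s+\varepsilon$, intersect $S'$ with $\{\varphi\le s+\varepsilon\}$.
- Otherwise $h(\bar z)\le s+2\varepsilon$. Intersect $S'$ with $\{z:\|z-w\|\le\|\bar z-w\|\}$.

Stop when $\operatorname{vol}S'<\omega^{p-1}\operatorname{vol}S$, where $\omega=c\eta\varepsilon/\kappa$. By (F1), this takes $\mathcal O(\ell)$ probes. Also probe the origin. Let $\underline h$ be the maximum of $0$ and all probes.

**Accuracy on a facet.** Let $K=\{z\in S:h(z)\le s+2\varepsilon\}$. We claim that

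$$z\in S,\ \ \underline h(z)\le s\quad\Longrightarrow\quad\operatorname{dist}(z,K)\le\eta\tau/2. \tag{12}$$

For small $c$, the set $z+\omega(S-z)\subseteq S$ has diameter at most $\eta\tau/4$, and $\underline h\le s+\varepsilon$ on it. No cut of the first kind removes any of its points. Its volume exceeds that of the final $S'$, so a cut of the second kind removes one. Hence $K\ne\emptyset$, and for every net point $w$,

$$\operatorname{dist}(w,K)\le\|w-z\|+\eta\tau/4. \tag{13}$$

Suppose that $d=\operatorname{dist}(z,K)>0$. Let $e$ be the unit vector from the projection of $z$ on $K$ towards $z$. The ray from $z$ in direction $e$ meets the sphere after a distance of at least $\tau$. Choose a net point $w$ nearest to this intersection. Then $e^\top(w-z)\ge\tau/2$, and the component of $w-z$ orthogonal to $e$ has norm at most $\tau\sqrt\eta/2$. Therefore

$$\|w-z\|\le e^\top(w-z)+\eta\tau/4.$$

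Convexity of $K$ gives $\operatorname{dist}(w,K)\ge d+e^\top(w-z)$. With (13), this proves (12).

**Accuracy everywhere.** If $\|u\|_\infty<\tau_{\min}$, take $u'=u/2$. Lemma 1 and the probe at the origin give $h(u')\le h(0)+\varepsilon$ and $r\ge h(0)-2\varepsilon$. These imply (6).

Otherwise, choose $\tau$ so that $\vartheta=\tau/\|u\|_\infty\in(\frac12,1]$. The point $z=\vartheta u$ lies on a facet, and

$$\underline h(z)\le\tilde r:=\vartheta r+(1-\vartheta)h(0)\le2.$$

The least level $s\ge\tilde r$ satisfies $s\le(1+\delta)\tilde r+\varepsilon$. By (12), there is $z'$ with $\|z'-z\|\le\eta\tau/2$ and $h(z')\le(1+\delta)\tilde r+3\varepsilon$. Take $u'=z'/(2\vartheta)$. Then $\|u'-u/2\|\le\eta\|u\|$, and convexity gives

$$h(u')\le\frac{h(z')}{2\vartheta}+\Big(1-\frac1{2\vartheta}\Big)h(0)\le(1+\delta)\frac{r+h(0)}2+3\varepsilon.\qquad∎$$

## Appendix C: Proof of Lemma 3

Write $z_i^t=(u_i^t,r_i^t)$, $\Psi_*^t=\min\Psi^t$ and $W^t=\sum_iw_i^t$. Let $\theta_i=\nabla E_i^t(z_i^t)$. The tangent of $E_i^t$ at $z_i^t$ is

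$$T_i(z)=\theta_i^\top z-\mathcal A_{\Omega_i^t}(\theta_i).$$

By the optimality condition for (8), replacing every $E_i^t$ by $T_i$ leaves the minimum equal to $\Psi_*^t$.

If agent $i$ objects, the discarded half-space contains $z_i^t$. By (F1) and (F2), $\mathcal A_{\Omega_i}(\theta_i)$ then decreases by at least $-\ln(1-1/e)>1/3$. Hence $E_i^{t+1}\ge T_i+1/3$ everywhere. For the other agents, $E_i^{t+1}\ge T_i$. The barriers are nonnegative and the weights do not decrease, so

$$\Psi_*^{t+1}-\Psi_*^t\ge\frac13\sum_{i\text{ objects}}w_i^t=\frac H\delta(W^{t+1}-W^t).$$

Since $\Psi_*^1\ge0$ and $W^1=\delta/H$, summation gives $\Psi_*^t\ge HW^t/\delta-1$. Evaluating (8) at $z^\circ$ and using (5) and (7) gives

$$\Psi_*^t\le\Phi_*+2\delta+HW^t.$$

These two bounds and $\Phi_*\le1$ imply $HW^t\le3\delta$. Thus $\Psi_*^t\le\Phi_*+5\delta\le2$, which proves the first claim.

It also follows that $w_i^t\le W^t\le3nw_i^1$. By (9), agent $i$ objects at most $\ln(3n)/\ln(1+\delta/(3H))=\mathcal O(\ell^2)$ times.

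For the third claim, put $u^0=0$ and $\Psi_*^0=0$. The functions $\Psi^t$ increase with $t$, and $\Psi^t-\frac\delta2\|u\|^2$ is convex and nonnegative. Hence

$$\tfrac\delta2\|u^t-u^s\|^2\le\Psi_*^t-\Psi_*^s,\qquad0\le s<t\le R.$$

We finish with the Rademacher–Menshov argument. At each of the $J+1$ dyadic scales of $[0,R]$, the squared increments of $u$ sum to at most $4/\delta$. Each $u_i^t$ is a sum of at most $J+1$ dyadic increments. By the Cauchy–Schwarz inequality, $\max_t\|u_i^t\|^2$ is at most $J+1$ times the sum of all squared dyadic increments of $u_i$. Summing over $i$ proves the claim. ∎

## Appendix D: Proof of Lemma 4

For each $i$ and $t$, choose a point $u_i'^{\,t}$ that satisfies (6) for $(u_i^t,r_i^t)$. If agent $i$ objects, Lemma 2 supplies it. Otherwise $h_i(u_i^t)\le r_i^t+\varepsilon$, and we take $u_i'^{\,t}=u_i^t/2$.

Let bars denote averages over $t$, and let $e_i=\bar u_i/2-\bar u_i'$. Only objections contribute to $e_i$. Lemma 3 and the choice of $R$ give

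$$\kappa\sum_i\|e_i\|^2=\mathcal O\Big(\frac{\kappa\eta^2\ell^4(J+1)^2}{R^2}\Big)\le\delta^2.$$

A nonnegative $\kappa$-smooth function satisfies $\|\nabla h_i\|^2\le2\kappa h_i$. Consequently,

$$h_i(\bar u_i/2)\le(1+\delta)h_i(\bar u_i')+\frac\kappa\delta\|e_i\|^2.$$

Put $Y=\frac12\sum_i(\bar r_i+h_i(0))$, so that $Y\le2$. Averaging (6) and summing over $i$ gives

$$\sum_ih_i(\bar u_i/2)\le(1+\delta)^2Y+3\delta(1+\delta)+\delta\le Y+11\delta.$$

By convexity of $h_0$, Lemma 3 and (5),

$$\Phi(\bar u/2)\le\tfrac12\Phi(0)+\tfrac12(\Phi_*+5\delta)+11\delta\le\Phi_*+\tfrac12+14\delta<\Phi_*+\tfrac34.\qquad∎$$

## Appendix E: Proof of Lemma 6

We may assume that the player is deterministic and uses exactly $D-1$ rounds. Consider a second experiment, in which layer $s$ is *opened* after the requests of round $s$ are fixed and before they are answered. Layer $D$ is opened after the guess. A request to an unopened layer is answered with a uniform bit, which is stored in that cell.

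When layer $s$ is opened, its list $P_s$ is already determined. If more than $|P_s|/20$ of the listed cells have been answered, the experiment aborts. Otherwise we draw $\sigma_s$ uniformly, draw $b_s$ uniformly among the words of $\mathcal C_{\sigma_s}$ that agree with those answers, and fill the rest of the layer uniformly.

Layer $1$ causes no abort. For $s\ge2$, the answered cells were requested in rounds $1,\dots,s-1$. These requests were fixed before $\sigma_{s-1}$ was drawn. By (10), the total probability of an abort is at most $1/4$. The probability of a correct guess without an abort is at most $1/|\Sigma|$.

Suppose that $e\le|P_s|/20$ listed cells were answered in advance. Their values had probability $2^{-e}$, and by Lemma 5 each consistent word is then drawn with probability $2^e/|\mathcal C_{\sigma_s}|$. Hence every assignment of secrets and cells that causes no abort has the same probability in both experiments. Both estimates therefore transfer to the original game. ∎

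## Appendix F: Proof of Theorem 2

**Agents.** Let $m$ be the power of two in $[40D,80D)$. Take $\theta=c'm^{-1/(p-2)}$, with $c'$ small and depending only on $p$. There are unit vectors $e_{1,0},\dots,e_{m,0}\in\mathbb R^{p-1}$ with pairwise angles greater than $4\theta$. Choose a unit vector $e_{a,1}$ at angle exactly $\theta$ from $e_{a,0}$.

In this appendix, put $\eta=1-\cos\theta$, which is of order $D^{-2/(p-2)}$. For sufficiently small $c$ in the theorem,

$$(\kappa-1)\eta^2>51200D^2. \tag{14}$$

Each agent owns $m$ cells $T(1),\dots,T(m)$. Its feasible set is the cone

$$K_T=\{(t,\xi)\in\mathbb R\times\mathbb R^{p-1}:\ \|\xi\|\le t,\ \ e_{a,1-T(a)}^\top\xi\le t\cos\theta\ \ \forall a\}.$$

This cone contains every vector $(1,e_{a,T(a)})$. Take the cost $\frac12\|x_i\|^2$, $A_i=I$ and $\beta=\kappa-1$. Up to the common factor $\beta/\kappa$, the function (3) is

$$M_i(v_i)=\tfrac12\|v_i\|^2+\tfrac{\kappa-1}2\operatorname{dist}(v_i,K_T)^2.$$

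It satisfies Assumption 1 with $\mu=1$ and $L=\kappa$.

**A query reads at most one cell.** Let $K=\{\|\xi\|\le t\}$. Let $\mathcal R_a$ consist of the nonzero points of $K$ with $e_{a,b}^\top\xi\ge t\cos\theta$ for some $b\in\{0,1\}$. At such a point, $\xi$ is within angle $2\theta$ of $e_{a,0}$. The sets $\mathcal R_a$ are therefore disjoint.

Consider any strongly convex objective known to the coordinator, and let $x'$ be its minimizer over $K$. If $x'$ lies in no $\mathcal R_a$, it is also the minimizer over $K_T$. If $x'\in\mathcal R_a$, add only the $a$-th constraint. The new minimizer either equals $x'$ or makes that constraint active. It thus lies in $\mathcal R_a\cup\{0\}$ and satisfies all the other constraints. Hence the answer depends only on $T(a)$, for an index $a$ determined by the query.

**Lists.** Let $q$ be the least power of two with $q\ge640D^2/\eta$. The agents are indexed by $(s,j,w)\in\{1,\dots,D\}\times\mathbb F_q^2$. By (14), their number is $Dq^2\le32D^3\kappa\le\kappa^3$.

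Take $\Sigma=\mathbb F_q^4$, so that $|\Sigma|\le2^{0.4q}$. Fix a map $\iota:\mathbb F_q\to\{1,\dots,m\}$ with fibers of equal size. Given a prefix, let $\pi$ be the polynomial whose coefficients $\pi_0,\pi_1,\dots$ are the entries of $\sigma_{s-1},\dots,\sigma_1$, in this order. For $s=1$, let $\pi=0$. For $j\in\mathbb F_q$, the $j$-th entry of $P_s$ is cell $a_j=\iota(\pi_2+\pi_3j)$ of agent $(s,j,\pi(j))$.

For $j\ne j'$ and fixed earlier secrets, the map

$$\sigma_{s-1}\mapsto(\pi(j),\ \pi(j'),\ \pi_2+\pi_3j,\ \p_2+\pi_3j')$$

is an affine bijection, where the last entry is $\pi_2+\pi_3j'$. So the entries of $P_s$ are pairwise independent, and the $j$-th entry is uniform among the cells of the agents $(s,j,\cdot)$. A readable set $U$ contains at most a fraction $D/m\le1/40$ of those cells. The mean and variance of $|U\cap P_s|$ are thus at most $q/40$. By Chebyshev's inequality, the probability in (10) is at most $40/q\le1/(4D)$.

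**Cost of a wrong guess.** Let $V(\omega)$ assign $(1,e_{a_j,b_{s,j}})$ to each agent listed by $\omega$, and zero to all others. The true transcript has $F=qD$. Also $F\ge0$ and $F(v^0)\le\kappa qD$. A $(1/\kappa)$-solution therefore has $F\le2qD$.

Let $v=\mathbb E\,V(\omega)$ lead to a wrong guess. Consider the agent $i$ that holds the $j$-th cell of the true list $P_s$, and let $b$ be the true bit. The vector $\nu_i=(-\cos\theta,\ e_{a_j,1-b})$ has norm at most $\sqrt2$ and is nonpositive on $K_T$.

A transcript with the true prefix contributes $0$ to $\nu_i^\top V_i(\omega)$ if its bit is true, and $\eta$ if its bit is false. A transcript with a false prefix contributes at least $-2$, and only if it lists agent $i$. Distinct polynomials of degree below $4D$ agree at fewer than $4D$ points, so this happens for fewer than $4D$ values of $j$ in each layer.

Sum over the $qD$ true agents and apply (11):

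$$\sqrt2\sum_i\operatorname{dist}(v_i,K_T)\ge\sum_i\nu_i^\top v_i\ge\frac{\eta q}{40}-8D^2\ge\frac{\eta q}{80}.$$

By the Cauchy–Schwarz inequality and (14),

$$F(v)\ge\frac{(\kappa-1)\eta^2q}{25600D}>2qD.$$

Every $(1/\kappa)$-solution thus reveals $\sigma_D$. By Lemma 6, the success probability is below $1/2$ on average over the instances, and hence on at least one of them. ∎

## Appendix G: Proof of Theorem 3

Here the address of a cell is encoded by a scale. Let $m=160D^2$, $Z=\lceil8\kappa\rceil$ and $\xi=5/Z$, so that $\xi\le1/(80D)$. Define two convex $C^1$ functions that vanish on $(-\infty,0]$ by

$$\chi_{\rm stiff}''=\mathbf 1_{[\xi,1]\cup[4,5-\xi]},\qquad\chi_{\rm soft}''=\mathbf 1_{[3/2+\xi,\,7/2-\xi]}.$$

These densities have the same mass and mean, so the two functions agree outside $(\xi,5)$. Both are at most $2\max(t,0)$ at the point $t$.

Each layer has $N=k_0Z^{2m}$ pairs of agents, where $k_0=\mathcal O(m\log Z)$ is chosen so that $mN\le2^{0.4k_0}$. A pair shares cells $T(1),\dots,T(m)$. Its member $b\in\{0,1\}$ has

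$$M_i(t)=\tfrac12t^2+(\kappa-1)\sum_{a=1}^mZ^{-2a}\chi_a(Z^at),$$

where $\chi_a$ is soft if $T(a)=b$ and stiff otherwise. The intervals $(\xi Z^{-a},5Z^{-a})$ are disjoint. Hence $1\le M_i''\le\kappa$ almost everywhere, and each query reads at most one cell.

Take $\Sigma=\{1,\dots,m\}\times\mathbb Z_N$ and fix $\sigma_0$. If $\sigma_{s-1}=(a,o)$, let $P_s$ consist of cell $a$ in the $k_0Z^{2a}$ pairs that follow $o$ cyclically. A readable set has at most $2D$ cells in each pair. It therefore covers an expected fraction of at most $2D/m$ of $P_s$, and Markov's inequality gives (10).

Let $V(\omega)$ assign $Z^{-a}$ to member $b_{s,j}$ of the $j$-th listed pair, and zero elsewhere. In the true transcript, each such member is soft at scale $a$. The larger scales contribute nothing, and summing over the smaller ones gives

$$M_i(Z^{-a})\le Z^{-2a}(\tfrac12+4\kappa/Z)\le Z^{-2a}.$$

Thus $0\le F_*\le k_0D$. Also $F(v^0)\le\kappa k_0D/2$, so a $(1/\kappa)$-solution has $F\le2k_0D$.

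All vectors $V(\omega)$ are nonnegative. In $v=\mathbb E\,V(\omega)$, the stiff member of the $j$-th true pair therefore receives at least $\zeta_{s,j}Z^{-a}$. It costs at least

$$\frac{\kappa-1}2\,\frac{k_0}{|P_s|}\,(\zeta_{s,j}-\xi)_+^2.$$

If the guess is wrong, (11) and Jensen's inequality give

$$F(v)\ge\frac{\kappa-1}2k_0D\Big(\frac1{40D}-\xi\Big)^2\ge\frac{(\kappa-1)k_0}{12800D}>2k_0D.$$

Lemma 6 completes the proof, with $n=2DN$. ∎

## Appendix H: Proof of Theorem 4

Set $\Lambda=\Delta/\epsilon$, $\beta=2\Delta/\epsilon^2$, $\alpha=L_0(1+\Lambda)$ and $\lambda=0$. Define

$$P_i(x_i)=f_i(x_i)+\Lambda\operatorname{dist}(c_i(x_i),\mathcal K_i),$$

$$\mathcal L(x,v)=\sum_iP_i(x_i)+G(v)+\tfrac\beta2\|Ax-v\|^2.$$

The function $P_i+\frac\alpha2\|\cdot\|^2$ is convex, and the subdifferential of $P_i$ obeys the chain rule [21].

Start from the feasible point. At outer iteration $k$, agent $i$ uses the cost $P_i(x_i)+\alpha\|x_i-x_i^k\|^2$ in (3), without constraints. This defines a problem $F^k$ of the form (2), with $\kappa=1+\beta/\alpha=\mathcal O(1/\epsilon)$.

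Run Algorithm 1 from $v^k$ with relative accuracy $\min(1,\xi/\Delta)$, where $\xi=\epsilon^2/(2\beta\|B\|^2)$. Then take one proximal gradient step of length $1/\beta$ to obtain $v^{k+1}$. Let $x^{k+1}$ be the agents' solution at $v^{k+1}$. We have

$$\mathcal L(x^{k+1},v^{k+1})+\alpha\|x^{k+1}-x^k\|^2=F^k(v^{k+1})\le F^k(v^k)\le\mathcal L(x^k,v^k).$$

Hence $\mathcal L$ stays within $\Delta$ of $\sum_i\inf f_i+\inf g$. By the choice of $\Lambda$ and $\beta$, both feasibility residuals are at most $\epsilon$. Moreover, some iteration among the first $1+4\alpha\Delta/\epsilon^2=\mathcal O(\epsilon^{-3})$ satisfies $2\alpha\|x^{k+1}-x^k\|\le\epsilon$. The agents detect this by reporting their step lengths.

At that iteration, let $y=\beta(Ax^{k+1}-v^{k+1})$. The agents' optimality conditions give

$$2\alpha(x^k-x^{k+1})=\nabla f(x^{k+1})+c'(x^{k+1})^\top\nu+A^\top y,$$

where $\nu_i/\Lambda$ is a subgradient of $\operatorname{dist}(\cdot,\mathcal K_i)$ at $c_i(x_i^{k+1})$. Such multipliers have the required signs and vanish on strictly satisfied inequalities.

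The inner gap at $v^k$ is at most $\Delta$, so Algorithm 1 has absolute error at most $\xi$. The proximal gradient step then yields

$$\operatorname{dist}(0,\partial G(v^{k+1})-y)\le\sqrt{2\beta\xi}=\epsilon/\|B\|.$$

Since $s\in\partial G(-B\bar x)$ implies $-B^\top s\in\partial g(\bar x)$, the remaining residual is at most $\epsilon$. By Theorem 1, each outer iteration takes $\tilde{\mathcal O}(\epsilon^{-1/2+1/p})$ rounds. ∎
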